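\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\D{\mathcal{D}}
\def\B{\mathcal{B}}
\def\KL{\mathrm{KL}}
\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}
\title{Lossy Compression with Cells of Bounded Diameter:\\ Real Memoryless Sources and Gaussian Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $\e$-entropy of Posner, Rodemich and Rumsey, the least entropy of a partition into sets of bounded diameter. For every real memoryless source whose integer part has finite entropy, and every $\ell_p$ diameter with $1\le p<\infty$, we give a single-letter formula for the optimal rate. For a bounded source and the Euclidean diameter, this rate is strictly below Shannon's rate for balls of the same diameter whenever the latter is positive. For Gaussian measures on a Hilbert space, in contrast, balls are optimal up to a logarithmic term, uniformly in the measure and in $\e$. The $\e$-entropy of the Wiener process in $L^2[0,1]$ is $8/(\pi^2\e^2)+O(\log(1/\e))$ nats. For vector-valued sources the single-letter formula can fail, and we relate the failure to the Shannon capacity of graphs.
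\end{abstract}

\section{Introduction}

A lossy code cuts the data space into cells and transmits the name of a cell. There are two classical ways to control the error. In the approach of C. E. Shannon \cite{Sh59} and A. R\'enyi \cite{Re}, the data must be close to a reproduction point, which leads to cells contained in balls. In the approach of E. C. Posner, E. R. Rodemich and H. Rumsey \cite{PRR67,PRR69}, the cells must have small diameter, so that any two data with the same description are close. For balls the optimal rate is classical, and under regularity conditions its logarithmic correction is known too \cite{Fan}. For diameters the shape of the cells is part of the problem.

In this paper we prove a coding theorem for the diameter constraint and real memoryless sources. We also show that for Gaussian measures on a Hilbert space the two approaches nearly coincide.

We use the language of M. \'Smieja and J. Tabor \cite{ST}, with natural logarithms. A partition of a probability space with measure $\mu$ is a countable family $\P$ of disjoint measurable sets whose union has full measure. Its entropy is $h(\mu;\P):=-\sum_{Q\in\P}\mu(Q)\log\mu(Q)$. The permitted error is described by a cover $\Q$, called the error-control family. We write $\P\prec\Q$ if each cell lies in a member of $\Q$, and we put
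\[
H(\mu;\Q):=\inf\{h(\mu;\P):\P\prec\Q\}.
\]
By \cite{ST}, it suffices to consider partitions $\{Q_i\setminus\bigcup_{j<i}Q_j\}$ with $Q_i\in\Q$. For an infinite family, the question remains which sets $Q_i$ to use.

\begin{example}
Let $\rho:\RR\to[0,\infty)$ be even and convex with $\rho(0)=0$. We keep this assumption throughout. Let $\D_n(t)$ be the family of Borel sets $Q\subset\RR^n$ such that
\[
\sum_{i=1}^n\rho(x_i-x_i')\le t\quad\text{for all }x,x'\in Q.
\]
For $\rho(u)=|u|^p$ these are the sets of $\ell_p$ diameter at most $t^{1/p}$. In a Hilbert space we write $\D_\e$ for the Borel sets of diameter at most $\e$, and $\B_r$ for the closed balls of radius $r$. Then $H(\mu;\D_\e)$ is the $\e$-entropy of \cite{PRR67}, and it is at most $H(\mu;\B_{\e/2})$.
\end{example}

The difficulty is that balls need not be the best cells.

\begin{example}
Consider $n$ independent fair signs and Euclidean diameter $2\sqrt{nD}$, where $0<D<1$. Euclidean balls of this diameter give the rate $\log2-h_2(u)$, where $h_2$ is the binary entropy, $4u(1-u)=D$ and $u<1/2$. Hamming balls of radius $nD/2$ obey the same diameter bound and give the smaller rate $\log2-h_2(D/2)$.
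\end{example}

To state the general answer, for laws $\nu,\nu'$ on $\RR$ we put
\[
\Lambda(\nu,\nu'):=\sup\{\E\rho(Y-Y'):Y\sim\nu,\ Y'\sim\nu'\},\qquad\Lambda(\nu):=\Lambda(\nu,\nu).
\]
In terms of the quantile function, $\Lambda(\nu)=\int_0^1\rho(F_\nu^{-1}(v)-F_\nu^{-1}(1-v))\,dv$. For $X\sim\mu$ we define
\begin{equation}\label{S}
S(D):=\inf\{I(X;U):\E\Lambda(P_{X|U})\le D\}.
\end{equation}
Equivalently, $S(D)$ is the infimum of the mean relative entropy $\E\,\KL(P\|\mu)$ over random laws $P$ with $\E P=\mu$ and $\E\Lambda(P)\le D$.

In the next section we prove that if $X$ is real and $H(\lfloor X\rfloor)<\infty$, then for every $D>0$
\[
\lim_{n\to\infty}\tfrac1nH(\mu^n;\D_n(nD))=S(D)
\]
(Theorem \ref{coding}). In Section III we prove that, with an absolute constant $C$, every Gaussian measure on a separable Hilbert space satisfies
\[
H(\mu;\B_{\e/2})\le H(\mu;\D_\e)+C\log(2+H(\mu;\D_\e))\quad\text{for all }\e>0
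\]
(Theorem \ref{gauss}). Section IV gives a strong converse, an asymptotic isodiametric theorem for powers of any law on $\RR$, the comparison with Shannon's rate and the $\e$-entropy of the Wiener process. It also shows that (\ref{S}) does not extend to all vector sources.

The closest earlier results are the following. Posner and Rodemich treated the limit $\e\to0$ in a fixed dimension \cite{PR69}, and blocks in which each letter separately obeys the diameter bound \cite{PR71}. For Gaussian processes, upper and lower bounds in terms of the eigenvalues are given in \cite{PRR69}. To our knowledge the leading constant has remained unknown even for the Wiener process, although sharp results exist for mean-square quantization \cite{LP}. Largest sets of a given diameter have been studied for counting measure in Hamming spaces \cite{Kl,AK} and Manhattan grids \cite{ACZ,BL}.

Our converse couples two points coordinate by coordinate, as in K. Marton's method \cite{Ma}. This produces two different conditional laws at each coordinate, whereas (\ref{S}) involves one. The new step, Lemma \ref{exchange}, passes from two laws to one without loss. In the Gaussian part we use the comparison of a cell with a ball, in the spirit of \cite{PRR69,PR69}, but for the measure tilted by the dual solution of Shannon's problem \cite{Cs}. We also let the tilt depend on the sample.

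\section{Algorithm for Reduction to One Coordinate}

In this section we turn a cell in $\RR^n$ into random laws on the line, without increasing the relative entropy or the error. We then show that the resulting bound is attained.

We first describe the \emph{exchange step} for two laws $\nu,\nu'$ on $\RR$. Take $V$ uniform on $(0,1)$ and put
\[
Y:=F_\nu^{-1}(V),\qquad Y':=F_{\nu'}^{-1}(1-V).
\]
Let $B:=1$ if $Y>Y'$ and $B:=0$ if $Y<Y'$. If $Y=Y'$, let $B$ be an independent fair bit. Let $\sigma_b$ be the average of the conditional laws of $Y$ and of $Y'$ given $B=b$.

Now let $\pi$ be a law on $\RR^n$. We fix Borel versions $\pi_i(\cdot\,|\,x_1,\dots,x_{i-1})$ of its successive conditional laws.

\smallskip\hrule\smallskip
\noindent\textbf{Algorithm II.1.}
\smallskip\hrule\smallskip
\begin{algorithmic}
\FOR{$i=1,\dots,n$}
\STATE $\nu_i:=\pi_i(\cdot\,|\,Y_1,\dots,Y_{i-1})$ and $\nu_i':=\pi_i(\cdot\,|\,Y_1',\dots,Y_{i-1}')$
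\STATE \textit{Draw $(Y_i,Y_i',B_i)$ by the exchange step for $\nu_i,\nu_i'$, with fresh randomness}
\STATE \textit{Output the law $P_i:=\sigma_{B_i}$ of this step}
\ENDFOR
\end{algorithmic}
\smallskip\hrule\smallskip

The analysis needs two known facts. We call $\Gamma\subset\RR^2$ antitone if $(x-y)(x'-y')\le0$ for all $(x,x'),(y,y')\in\Gamma$.

\begin{observation}[cf. \cite{CSS}]\label{anti}
A coupling of $\nu$ and $\nu'$ that is concentrated on an antitone set attains $\Lambda(\nu,\nu')$.
\end{observation}
\begin{IEEEproof}
We have $\rho(u)=\int[(u-c)_++(-u-c)_+]\,m(dc)$ for a nonnegative measure $m$ on $[0,\infty)$. Also
\[
\E(Y-Y'-c)_+=\int\Pr(Y>u,\ Y'\le u-c)\,du.
\]
On an antitone set one of these two events contains the other. The integrand is then the smaller of the two marginal probabilities, which is its largest possible value. The same holds with $Y$ and $Y'$ exchanged.
\end{IEEEproof}

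\noindent\textbf{Shannon's Theorem} (see \cite{CK}). \textit{Let $(Z,Y)$ take finitely many values, let $d\ge0$ be a finite function and let $\eta>0$. There are codebooks of at most $e^{n(I(Z;Y)+\eta)}$ words with the following property. With probability tending to one, independent copies $Z_1,\dots,Z_n$ of $Z$ satisfy $\sum_id(Z_i,y_i)\le n(\E d(Z,Y)+\eta)$ for some codeword $y$.}
\medskip

We begin with a single iteration.

\begin{lemma}\label{exchange}
For every law $\mu$ on $\RR$, the exchange step satisfies
\[
\E\sigma_B=\frac{\nu+\nu'}2,\qquad\E\Lambda(\sigma_B)=\E\rho(Y-Y'),\qquad\E\,\KL(\sigma_B\|\mu)\le\frac{\KL(\nu\|\mu)+\KL(\nu'\|\mu)}2.
\]
\end{lemma}
\begin{IEEEproof}
Let $W$ be a further independent fair bit. Put $(Z,Z'):=(Y,Y')$ if $W=1$ and $(Z,Z'):=(Y',Y)$ if $W=0$. Given $B=b$, both $Z$ and $Z'$ have law $\sigma_b$. This gives the first claim.

As $V$ grows, $Y$ does not decrease and $Y'$ does not increase. So, for fixed $b$, the intervals with endpoints $Y,Y'$ that can occur with $B=b$ are nested. The ordered pairs of endpoints of nested intervals, taken in both orders, form an antitone set. Observation \ref{anti} gives $\Lambda(\sigma_b)=\E[\rho(Z-Z')\,|\,B=b]$, and the second claim follows.

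With $\bar\nu:=(\nu+\nu')/2$, the two sides of the third claim equal $\KL(\bar\nu\|\mu)+I(Z;B)$ and $\KL(\bar\nu\|\mu)+I(Z;W)$. Since $H(B)\le H(W)$, it suffices to prove
\begin{equation}\label{bits}
H(B|Z)\ge H(W|Z).
\end{equation}

Put $u_{wb}:=\Pr(W=w,B=b,Y\ne Y'\,|\,Z)$. Among nested nondegenerate intervals, every right endpoint is strictly greater than every left endpoint, so a half-line separates the two kinds. Given $B=b$ and $Y\ne Y'$, the bit $W$ says which kind of endpoint $Z$ is. Hence $u_{0b}u_{1b}=0$ almost surely for $b=0,1$. For $\alpha:=u_{11}-u_{00}$ and $\beta:=u_{10}-u_{01}$ this yields
\[
\alpha\beta=u_{11}u_{10}+u_{00}u_{01}\ge0.
\]
On the event $Y=Y'$, both $B$ and $W$ are fair and independent of $Z$. Therefore
\[
|2\Pr(B=1|Z)-1|=|\alpha-\beta|\le|\alpha+\beta|=|2\Pr(W=1|Z)-1|,
\]
which proves (\ref{bits}).
\end{IEEEproof}

\begin{theorem}\label{reduction}
Let $\mu$ be a law on $\RR$, and let $\pi$ be concentrated on a set $Q\in\D_n(nD)$. Let $P:=P_i$ be the output of Algorithm II.1 at an independent, uniformly chosen index $i$. Then $\E P$ is the average of the marginals of $\pi$, and
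\[
\E\Lambda(P)\le D,\qquad\E\,\KL(P\|\mu)\le\tfrac1n\KL(\pi\|\mu^n).
\]
\end{theorem}
\begin{IEEEproof}
Given the earlier iterations, $Y_i$ has law $\nu_i$ and $Y_i'$ has law $\nu_i'$. Thus both $(Y_i)_{i\le n}$ and $(Y_i')_{i\le n}$ have law $\pi$. In particular, $\E\nu_i=\E\nu_i'$ is the $i$-th marginal of $\pi$. Both vectors lie in $Q$ almost surely, so $\sum_i\rho(Y_i-Y_i')\le nD$. By the chain rule,
\[
\sum_i\E\,\KL(\nu_i\|\mu)=\sum_i\E\,\KL(\nu_i'\|\mu)=\KL(\pi\|\mu^n).
\]
We apply Lemma \ref{exchange} conditionally in each iteration and average over $i$.
\end{IEEEproof}

For the opposite bound we replace balls by sublevel sets of sums of the following functions.

\begin{lemma}\label{potentials}
Let $J$ be a bounded interval and let $\eta>0$. There is a finite family $\mathcal A$ of nonnegative step functions, vanishing outside $J$, such that
\[
a(x)+a(x')\ge\rho(x-x')\quad\text{for }a\in\mathcal A,\ x,x'\in J,
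\]
and every law $\nu$ on $\RR$ satisfies $2\int a\,d\nu\le\Lambda(\nu)+\eta$ for some $a\in\mathcal A$.
\end{lemma}
\begin{IEEEproof}
Split $J$ into finitely many intervals $J_k$ so that $\rho(x-x')$ oscillates by at most $\eta$ on each $J_k\times J_l$. Let $\rho_{kl}$ be its supremum there. The polyhedron $\{a:a_k+a_l\ge\rho_{kl}\text{ for all }k,l\}$ lies in the nonnegative orthant. Let $\mathcal A$ consist of its vertices, viewed as step functions.

By linear programming duality and symmetry, $\min_{a\in\mathcal A}2\int a\,d\nu$ is the maximum of $\sum\gamma_{kl}\rho_{kl}$ over nonnegative matrices $\gamma$ with row and column sums $\nu(J_k)$. Such a matrix gives a coupling of $\nu$ with itself: use $\gamma_{kl}\,\nu(\cdot|J_k)\otimes\nu(\cdot|J_l)$ on $J_k\times J_l$, and the diagonal outside $J$. So the maximum is at most $\Lambda(\nu)+\eta$.
\end{IEEEproof}

\begin{theorem}\label{coding}
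Let $X\sim\mu$ be real with $H(\lfloor X\rfloor)<\infty$, and let $D>0$. Then $H(\mu^n;\D_n(nD))\ge nS(D)$ for every $n$, and
\[
\lim_{n\to\infty}\tfrac1nH(\mu^n;\D_n(nD))=S(D).
\]
\end{theorem}
\begin{IEEEproof}
Let $\P\prec\D_n(nD)$. Choose $Q\in\P$ with probability $\mu^n(Q)$ and apply Theorem \ref{reduction} to $\pi=\mu^n(\cdot|Q)$. Here $\KL(\pi\|\mu^n)=-\log\mu^n(Q)$. We obtain a random law with $\E P=\mu$, $\E\Lambda(P)\le D$ and $\E\,\KL(P\|\mu)\le h(\mu^n;\P)/n$. This proves the lower bound.

The function $S$ is convex, because random laws can be mixed. It is finite on $(0,\infty)$, as the choice $U=\lfloor X/\ell\rfloor$ with small $\ell$ shows. Hence it is continuous there. It is thus enough to fix $0<D'<D$ and $U$ with $\E\Lambda(P_{X|U})\le D'$, and to approach the rate $I:=I(X;U)<\infty$.

Take $0<\eta<(D-D')/3$ and $\ell>0$ with $\rho(\ell)\le\eta$, and put $N(x):=\lfloor x/\ell\rfloor$. Let $J:=\{x:|N(x)|\le T\}$. Let $N^*$ equal $N$ outside $J$ and a single extra symbol on $J$. Since $H(N(X))<\infty$, we can choose $T$ so that $H(N^*(X))\le\eta$.

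Let $a_U$ be the first function of $\mathcal A$ that Lemma \ref{potentials} provides for $P_{X|U}$. Then $I(X;a_U)\le I$ and $2\E a_U(X)\le D'+\eta$. The values $a(X)$, $a\in\mathcal A$, depend only on a finite quantization of $X$. By Shannon's Theorem, at most $e^{n(I+\eta)}$ sets of the form
\[
Q=\Big\{x\in\RR^n:2\sum_ia_i(x_i)\le n(D'+2\eta)\Big\},\qquad a_1,\dots,a_n\in\mathcal A,
\]
cover everything except a set $E_n$ with $\mu^n(E_n)\to0$.

We make these sets disjoint by successive differences, and split them further according to $(N^*(x_i))_{i\le n}$. Let $x,x'$ lie in one resulting cell. For each $i$, either $x_i,x_i'\in J$ or $|x_i-x_i'|\le\ell$. Thus
\[
\sum_i\rho(x_i-x_i')\le\sum_i\big(a_i(x_i)+a_i(x_i')+\eta\big)\le nD.
\]
We split $E_n$ according to $(N(x_i))_{i\le n}$, which also gives cells in $\D_n(nD)$.

The function $\phi(x):=-\log\Pr(N(X)=N(x))$ is integrable. The entropy of the whole partition is at most
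\[
\log(1+e^{n(I+\eta)})+n\eta+\sum_i\int_{E_n}\phi(x_i)\,d\mu^n=n(I+2\eta)+o(n).
\]
Letting $\eta\to0$ finishes the proof.
\end{IEEEproof}

\section{Reduction to Balls for Gaussian Measures}

In this section $\mu$ is a Gaussian measure on a separable Hilbert space. We may assume that it is centered and is not a point mass. Its positive covariance eigenvalues form a finite or infinite sequence $\lambda_1\ge\lambda_2\ge\dots$. A sample $x$ has coordinates $x_k=\sqrt{\lambda_k}\,g_k$, where the $g_k$ are independent standard normal variables. We fix $r>0$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

We first recall Shannon's test channels. For $\theta>0$ put $t_k:=\min(1,\theta/\lambda_k)$ and
\[
q_\theta:=\bigotimes_kN\big(0,\lambda_k(1-t_k)\big),\qquad w_{\theta,x}:=\bigotimes_kN\big((1-t_k)x_k,\lambda_kt_k(1-t_k)\big).
\]
Both laws live on the finitely many coordinates with $\lambda_k>\theta$. Put $R_\theta:=\frac12\sum_k\log(1/t_k)$ and
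\[
j_\theta(x):=R_\theta+\sum_k\frac{x_k^2}{2\max(\lambda_k,\theta)},\qquad\psi_\theta:=j_\theta-\frac{r^2}{2\theta},\qquad d_\theta(x):=\int\|x-y\|^2\,w_{\theta,x}(dy).
\]
Direct calculation gives $\E d_\theta=\sum_k\min(\lambda_k,\theta)$ and
\begin{gather}
\frac{dw_{\theta,x}}{dq_\theta}(y)=\exp\Big(j_\theta(x)-\frac{\|x-y\|^2}{2\theta}\Big),\label{density}\\
K_\theta(x):=\KL(w_{\theta,x}\|q_\theta)=j_\theta(x)-\frac{d_\theta(x)}{2\theta}=R_\theta+\frac12\sum_k(1-t_k)(g_k^2-1).\label{K}
\end{gather}

We use three standard facts.
\begin{itemize}
\item A measure $\tau$ on $\RR^m$ with a log-concave density satisfies $\tau((1-s)E+sF)\ge\tau(E)^{1-s}\tau(F)^s$ for compact $E,F$ and $0<s<1$ \cite{Pr}.
\item A polynomial $\xi$ of degree at most two in Gaussian variables satisfies $\E\xi^4\le81(\E\xi^2)^2$ \cite{Ja}.
\item For $g$ standard normal and $|b|\le1/4$,
\begin{equation}\label{mgf}
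\E e^{b(g^2-1)}\le e^{2b^2}.
\end{equation}
In particular, $\E e^Z\le e^{2\E Z}$ if $Z=b_0+\sum_{k\ge1}b_kg_k^2$ with $b_0\ge0$ and $0\le b_k\le1/4$ for $k\ge1$.
\end{itemize}

\begin{observation}\label{select}
If $\E e^{Z_l}\le1$ for $l=0,1,\dots$, then every random index $L$ with finite mean satisfies $\E Z_L\le2\log(2+\E L)$.
\end{observation}
\begin{IEEEproof}
The weights $\omega_l:=1/((l+1)(l+2))$ sum to one, and $Z_L\le2\log(L+2)+\log\sum_l\omega_le^{Z_l}$. Apply Jensen's inequality.
\end{IEEEproof}

The first lemma bounds cells from above, and the second bounds balls from below.

\begin{lemma}\label{cell}
For every $Q\in\D_{2r}$ and $\theta>0$ we have $\int_Qe^{\psi_\theta}d\mu\le1$.
\end{lemma}
\begin{IEEEproof}
Let $j^{(m)}$ be the part of $j_\theta$ that comes from the first $m$ coordinates. Let $\tau$ be the law of these coordinates multiplied by $e^{j^{(m)}}$. Its density is a product. The $k$-th factor is the constant $(2\pi\theta)^{-1/2}$ if $\lambda_k>\theta$, and
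\[
(2\pi\lambda_k)^{-1/2}\exp\Big(-\frac{x_k^2}{2\lambda_k}+\frac{x_k^2}{2\theta}\Big)
\]
otherwise. So $\tau$ is even and log-concave, and $\int e^{-\|x\|^2/(2\theta)}d\tau=1$.

Let $E$ be the closure of the projection of $Q$ to $\RR^m$. Since $(E-E)/2$ lies in the ball $B(0,r)$,
\[
\int_Qe^{j^{(m)}}d\mu\le\tau(E)\le\tau\big((E-E)/2\big)\le e^{r^2/(2\theta)}.
\]
The claim follows by monotone convergence.
\end{IEEEproof}

\begin{lemma}\label{ball}
If $d_\theta(x)\le r^2$, then $-\log q_\theta(B(x,r))\le K_\theta(x)+\frac12\log(1+K_\theta(x))+C$.
\end{lemma}
\begin{IEEEproof}
The case $\theta\ge\lambda_1$ is trivial. Otherwise let $Y\sim w_{\theta,x}$ and $\xi:=\|x-Y\|^2/(2\theta)$. The mean of $\xi$ is $u:=d_\theta(x)/(2\theta)$. Its variance is
\[
\sigma^2=\sum_k\big[\tfrac12(1-t_k)^2+t_k(1-t_k)g_k^2\big]\le2K_\theta(x),
\]
because $\frac12(1-t)^2\le t-1-\log t$ on $(0,1]$.

The fourth moment bound and H\"older's inequality give $\E|\xi-u|\ge\sigma/9$. By the Cauchy--Schwarz inequality, each of the events $\xi<u$ and $\xi>u$ has probability at least $1/324$. By Chebyshev's inequality, at least half of each probability lies within $26\sigma$ of $u$. So there are $0\le u_-\le u\le u_+$ with
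\[
\Pr(u_\pm-1\le\xi\le u_\pm)\ge c/(1+\sigma).
\]

Put $\varphi(s):=\log q_\theta(B(x,s))-s^2/(2\theta)$. By (\ref{density}),
\[
\varphi(s)\ge-j_\theta(x)-\log(1+\sigma)-C
\]
at both points $s=\sqrt{2\theta u_\pm}$. Since $q_\theta$ is log-concave, $\varphi$ is concave. The same bound therefore holds at the intermediate point $s=\sqrt{d_\theta(x)}\le r$. Now use (\ref{K}).
\end{IEEEproof}

\begin{theorem}\label{gauss}
Let $\mu$ be a Gaussian measure on a separable Hilbert space and let $r>0$.

(a) Both entropies below are finite, and with an absolute constant $C$,
\[
H(\mu;\D_{2r})\le H(\mu;\B_r)\le H(\mu;\D_{2r})+C\log(2+H(\mu;\D_{2r})).
\]

(b) If $r^2=\sum_k\min(\lambda_k,\theta)$, then $H(\mu;\D_{2r})\ge R_\theta$. If moreover
\begin{equation}\label{regular}
r^2\le A\,\theta\,\#\{k:\lambda_k\ge2\theta\},
\end{equation}
then $H(\mu;\B_r)\le R_\theta+C_A\log(2+R_\theta)$, where $C_A$ depends only on $A$.
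\end{theorem}
\begin{IEEEproof}
For $l=0,1,\dots$ define $\theta_l\le\lambda_1$ by $R_{\theta_l}=l$. We write $K_l,d_l,\psi_l$ for the corresponding functions, and put $K_{-1}=\psi_{-1}:=0$. Let
\[
L:=\min\{l\ge0:d_l\le r^2\},\qquad M:=\E K_L.
\]
We compare both entropies with $M$.

\emph{Estimates for $L$.} The coefficient of $g_k^2$ in $d_\theta$ is $\lambda_kt_k^2\le\theta$. So (\ref{mgf}) gives
\[
\Pr(L>l)\le\Pr(d_l>r^2)\le\exp\big((2\E d_l-r^2)/(4\theta_l)\big).
\]
Here $\E d_l\to0$ and $l\le\sum_k\lambda_k/(2\theta_l)$, so $L$ has an exponential tail. Since $\E K_l^2\le3l^2$, both $\E L$ and $M$ are finite.

From (\ref{K}), (\ref{mgf}) and $(1-t)^2\le\log(1/t)$ we get $\E e^{l/4-K_l/2}\le1$. Observation \ref{select} yields $\E L/4\le M/2+2\log(2+\E L)$, and hence
\begin{equation}\label{EL}
\E L\le C(1+M).
\end{equation}
For $l\ge1$, the difference $K_l-K_{l-1}$ has the form $b_0+\sum b_kg_k^2$ with nonnegative coefficients and mean one. So $\E e^{(K_l-K_{l-1})/4}\le e^{1/2}$, and this holds trivially for $l=0$. Observation \ref{select} and (\ref{EL}) give
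\begin{equation}\label{step}
M\le\E K_{L-1}+C\log(2+M).
\end{equation}
If $L\ge1$, then $d_{L-1}>r^2$. By (\ref{K}), we have in all cases
\begin{equation}\label{psi}
K_{L-1}\le\psi_{L-1}.
\end{equation}

\emph{Upper bound for balls.} We use random covering, as in \cite{PR71}. Let $q:=\sum_l\omega_lq_{\theta_l}$. By Lemma \ref{ball} and (\ref{EL}),
\[
-\int\log q(B(x,r))\,\mu(dx)\le\Gamma:=M+C\log(2+M).
\]
Draw independent centers from $q$, and let $N$ be the index of the first ball of radius $r$ that contains $x$. Given $x$, this index has mean $1/q(B(x,r))$. So we can fix the centers in such a way that $\E\log N\le\Gamma$. Comparison with the weights $n^{-1-1/\Gamma}$, $n\ge1$, whose sum is at most $1+\Gamma$, gives $H(N)\le\Gamma+1+\log(1+\Gamma)$. Thus
\begin{equation}\label{upper}
H(\mu;\B_r)\le M+C\log(2+M).
\end{equation}

\emph{Lower bound for diameters.} Let $\P\prec\D_{2r}$ have finite entropy, and put $\imath(x):=-\log\mu(Q)$ for $x\in Q\in\P$. By Lemma \ref{cell}, for every $\theta$,
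\begin{equation}\label{exp}
\E e^{\psi_\theta-\imath}=\sum_{Q\in\P}\mu(Q)\int_Qe^{\psi_\theta}d\mu\le1.
\end{equation}
Apply Observation \ref{select} to $Z_l=\psi_{l-1}-\imath$. Together with (\ref{EL})--(\ref{psi}), it gives $M\le h(\mu;\P)+C\log(2+M)$. Since $M$ is finite, it follows that
\[
M\le H(\mu;\D_{2r})+C\log(2+H(\mu;\D_{2r})).
\]
With (\ref{upper}) this proves (a).

\emph{Proof of (b).} For the stated $\theta$ we have $\E\psi_\theta=R_\theta$. The lower bound follows from (\ref{exp}) and Jensen's inequality.

Assume (\ref{regular}). Take $\theta'\in(0,\infty]$, with $\psi_\infty:=0$. Put $u:=\theta/\theta'$ and $\delta:=\min(|u-1|,|u-1|^2)$. The mean $\E\psi_{\theta'}$ is the sum over $k$ of
\[
\tfrac12\big[\log^+(u\lambda_k/\theta)+\min(1,u\lambda_k/\theta)-u\min(1,\lambda_k/\theta)\big].
\]
Each term is concave in $u$ and is largest at $u=1$. If $\lambda_k\ge2\theta$ and $u\ge1/2$, it falls short of its maximum by $\frac12(u-1-\log u)$. For $u<1/2$ the shortfall is at least that at $u=1/2$. Hence
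\[
\E(\psi_{\theta'}-\psi_\theta)\le-c\,\delta\,r^2/(A\theta).
\]
The centered part of $\psi_{\theta'}-\psi_\theta$ is $\sum b_k(g_k^2-1)$, where $2b_k=\min(1,u\lambda_k/\theta)-\min(1,\lambda_k/\theta)$. We have $2|b_k|\le1$ and $2|b_k|\le|u-1|\min(1,\lambda_k/\theta)$, so $\sum b_k^2\le\delta r^2/(4\theta)$.

By (\ref{mgf}), there is $\alpha>0$ depending only on $A$ such that $\E e^{\alpha(\psi_{\theta'}-\psi_\theta)}\le1$ for all $\theta'$. Observation \ref{select} with $Z_l=\alpha(\psi_{l-1}-\psi_\theta)$ and (\ref{EL})--(\ref{psi}) give $M\le R_\theta+C_A\log(2+M)$. We conclude by (\ref{upper}), as in (a).
\end{IEEEproof}

Condition (\ref{regular}) cannot be omitted from (b). For the standard Gaussian measure on $\RR^n$ and $r^2=n$, we have $\theta=1$ and $R_\theta=0$. However, (\ref{exp}) implies $\E e^{\max(\psi_\theta,0)-\imath}\le2$, so $H(\mu;\D_{2r})\ge c\sqrt n-\log2$. Part (a) holds in this case too.

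\section{Concluding Remarks}

Theorem \ref{coding} also has a fixed-rate form with a strong converse.

\begin{corollary}
Under the assumptions of Theorem \ref{coding}, let $0<\delta<1$. Let $M_n$ be the least number of sets from $\D_n(nD)$ whose union has measure at least $1-\delta$. Then $\frac1n\log M_n\to S(D)$.
\end{corollary}
\begin{IEEEproof}
For the upper bound, keep the cells of our construction that lie outside $E_n$ and have a typical word $(N^*(x_i))_{i\le n}$.

For the lower bound, let $E$ be the union of $M_n$ such sets, made disjoint. Choose a cell according to $\mu^n(\cdot|E)$ and apply Theorem \ref{reduction}. We get a random law $P$ with $\E\Lambda(P)\le D$. For $\bar X$ drawn from $P$,
\[
I(\bar X;P)\le\E\,\KL(P\|\mu)\le\tfrac1n\log\frac{M_n}{1-\delta},\qquad\KL(\E P\|\mu)\le\tfrac1n\log\frac1{1-\delta}.
\]
By Pinsker's inequality, we can couple $\bar X$ with $X\sim\mu$ so that $\gamma_n:=\Pr(X\ne\bar X)\to0$. Let $U:=P$ if $X=\bar X$, and $U:=\lfloor X\rfloor$ otherwise. The function $\Lambda$ is nonnegative and concave, because couplings can be mixed. So $\E\Lambda(P_{X|U})\le D+\gamma_n\rho(1)$. Moreover,
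\[
I(X;U)\le I(\bar X;P)+2h_2(\gamma_n)+\gamma_nH(\lfloor X\rfloor\,|\,X\ne\bar X).
\]
The last term tends to zero since $H(\lfloor X\rfloor)<\infty$. The continuity of $S$ finishes the proof.
\end{IEEEproof}

Dropping the condition $\E P=\mu$ solves the isodiametric problem on the exponential scale.

\begin{corollary}
For every law $\mu$ on $\RR$ and every $D>0$,
\[
\lim_{n\to\infty}-\tfrac1n\log\sup_{Q\in\D_n(nD)}\mu^n(Q)=\inf\{\E\,\KL(P\|\mu):P\text{ a random law},\ \E\Lambda(P)\le D\}.
\]
\end{corollary}
\begin{IEEEproof}
Taking products of sets shows that the limit $f(D)$ exists and is finite, nonincreasing and convex. Theorem \ref{reduction} gives the inequality $\ge$. By Jensen's inequality and continuity, it remains to show that $f(D)\le\KL(\nu\|\mu)$ whenever $\Lambda(\nu)<D$.

Conditioning $\nu$ on a long interval $J$ increases $\Lambda$ and $\KL$ arbitrarily little, so we may assume $\nu(J)=1$. Lemma \ref{potentials} gives $a$ with $2\int a\,d\nu<D$. The set $Q=\{x\in J^n:2\sum a(x_i)\le nD\}$ belongs to $\D_n(nD)$, and $\nu^n(Q)\to1$. By data processing, $-\nu^n(Q)\log\mu^n(Q)\le n\KL(\nu\|\mu)+\log2$.
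\end{IEEEproof}

Let $R(D)$ be Shannon's rate-distortion function for squared error. Euclidean balls of radius $\sqrt{nD}$ require rate at least $R(D)$, while arbitrary sets of the same diameter require $S(4D)$.

\begin{corollary}
If $\rho(u)=u^2$, the real variable $X$ is bounded and $0<D<\operatorname{Var}X$, then $S(4D)<R(D)$.
\end{corollary}
\begin{IEEEproof}
By \cite{Cs}, $R(D)>0$ is attained by a pair $(X,Y)$ whose density with respect to the product of its marginals is $\alpha(x)e^{-s(x-y)^2}>0$. So almost every $P_{X|Y}$ has the same support as $\mu$.

For the antitone coupling $(Z,Z')$ of a law $\nu$ with itself, $\Lambda(\nu)=4\operatorname{Var}Z-\operatorname{Var}(Z+Z')$. Hence
\[
\E\Lambda(P_{X|Y})\le4\E\operatorname{Var}(X|Y)\le4D.
\]
Suppose that $\E\Lambda(P_{X|Y})=4D$. Then almost every $P_{X|Y}$ is symmetric about its mean, which must be the midpoint of the convex hull of the support of $\mu$. This gives $\E\operatorname{Var}(X|Y)=\operatorname{Var}X>D$, a contradiction. So $\E\Lambda(P_{X|Y})<4D$. Erasing $Y$ with a small independent probability preserves the constraint and strictly reduces the mutual information.
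\end{IEEEproof}

For Gaussian processes we obtain the exact asymptotics in the problem of \cite{PRR69}.

\begin{corollary}
If a Gaussian measure on a Hilbert space has eigenvalues $\lambda_k\sim ak^{-\beta}$ with $a>0$ and $\beta>1$, then
\[
H(\mu;\D_\e)\sim\frac\beta2\Big(\frac{4a\beta}{(\beta-1)\e^2}\Big)^{1/(\beta-1)}\quad\text{as }\e\to0.
\]
For the Wiener measure on $L^2[0,1]$,
\[
H(\mu;\D_\e)=\frac8{\pi^2\e^2}+O\Big(\log\frac1\e\Big).
\]
\end{corollary}
\begin{IEEEproof}
Put $r=\e/2$, take $\theta$ as in Theorem \ref{gauss}(b), and let $m:=(a/\theta)^{1/\beta}$. Comparison with integrals gives $r^2/\theta\sim\beta m/(\beta-1)$ and $R_\theta\sim\beta m/2$. Also $\#\{k:\lambda_k\ge2\theta\}\sim2^{-1/\beta}m$, so (\ref{regular}) holds with a fixed $A$ for small $\e$. For the Wiener measure $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$. The same comparison gives $r^2/\theta=2m+O(1)$ and $R_\theta=m+O(\log m)$, whence $m=2/(\pi^2r^2)+O(1)$.
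\end{IEEEproof}

Lemma \ref{exchange} uses the order of the real line, and some such assumption is necessary. For a source in a Euclidean space, define $\D_n$, $\Lambda$ and $S$ with the cost $\|z-z'\|^2$. Recall that the Shannon capacity of a graph $G$ is $\Theta=\sup_k\alpha(G^k)^{1/k}$, where $\alpha$ is the independence number and $G^k$ is the strong power \cite{Sh56}.

\begin{proposition}
Let $G$ be a vertex-transitive graph on a finite set $V$, and let $\eta>0$. There are $D>0$ and a uniform law $\mu$ on a finite subset of a Euclidean space such that
\[
\Big|\lim_{n\to\infty}\tfrac1nH(\mu^n;\D_n(nD))-\log\frac{|V|}\Theta\Big|\le\eta,\qquad S(D)\ge\log\frac{|V|}{\alpha(G)}-\eta.
\]
\end{proposition}
\begin{IEEEproof}
\emph{Construction.} Choose $k$ and an independent set $I$ of $G^k$ with $|I|^{1/k}\ge e^{-\eta}\Theta$. Let $b(v,v')$ equal $k$ if $v=v'$, $k+1$ if $v,v'$ are adjacent, and $0$ otherwise. For any two words of $I$, the sum of $b$ over the coordinates is at most $k^2$.

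Fix a large $s$, and then $\sigma>0$ with $\sigma e^{sk}\le e^{-s}/2$. For a suitable $\Delta$ there are $\Delta$-regular simple graphs on arbitrarily many vertices whose adjacency eigenvalues, apart from the first, have modulus at most $\sigma\Delta$ \cite{LPS}. Put $\gamma:=\Delta|V|(k+1)$ and $D:=2\gamma+k$. Take such a graph, with adjacency matrix $T$ and $N$ vertices, so that $e^{sD}/N\le e^{-s}/2$.

The matrix $\gamma\,\mathrm{Id}-\frac12b\otimes T$ is positive definite. It is thus the Gram matrix of points $z_{v,i}$, and distinct points satisfy
\[
\|z_{v,i}-z_{v',i'}\|^2=2\gamma+b(v,v')T_{ii'}.
\]
Let $\mu$ be uniform on these points. The limit in the statement exists by subadditivity.

\emph{Upper bound on the rate.} Let $k$ divide $n$. The sequences whose $V$-part lies in $I^{n/k}$ form a set in $\D_n(nD)$, and so do its images under coordinatewise automorphisms of $G$. By transitivity and a random choice, $O(n)(|V|/|I|^{1/k})^n$ images cover all sequences.

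\emph{An averaging inequality.} Fix $v,v'$. Let $f,f'\ge0$ be functions of $i$ such that $f(i)f'(i')\le\exp(s(D-\|z_{v,i}-z_{v',i'}\|^2))$. Replace $f'$ by zero at one point where $f$ is largest. This lowers the product of the two means by at most $e^{sD}/N$, and afterwards $\max f\cdot\max f'\le e^{sk}$. By the eigenvalue bound, the product of the means now differs from the mean of $f(i)f'(i')$ over directed edges by at most $\sigma e^{sk}$. So the original product of the means is at most
\[
\kappa(v,v'):=e^{s(k-b(v,v'))}+e^{-s}.
\]
Now let $f\ge0$ be a function on sequences with $f(x)f(x')\le\exp(s(nD-\|x-x'\|^2))$. For $v\in V^n$, let $F(v)$ be its mean over the sequences with $V$-part $v$. Averaging one coordinate at a time gives
\begin{equation}\label{tensor}
F(v)F(v')\le\prod_{t=1}^n\kappa(v_t,v_t').
\end{equation}

\emph{Lower bound on the rate.} Let $f$ be the indicator of $Q\in\D_n(nD)$. By (\ref{tensor}), two words with $F\ge|V|^{-n}$ that are adjacent in $G^n$ differ in at most $n\log(2|V|^2)/s$ places. For large $s$, a Hamming ball of this radius has at most $e^{\eta n}$ elements. A greedy choice of an independent set shows that at most $e^{\eta n}\Theta^n$ words have $F\ge|V|^{-n}$. Thus every cell has measure at most $|V|^{-n}(e^{\eta n}\Theta^n+1)$.

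\emph{Lower bound on $S$.} For a law $\nu$ on our points, linear programming duality gives $a$ with $a(z)+a(z')\ge\|z-z'\|^2$ and $2\int a\,d\nu=\Lambda(\nu)$. Apply (\ref{tensor}) with $n=1$ and $f=e^{s(D/2-a)}$. Then $F^2\le1+e^{-s}$, and the vertices with $F^2>2e^{-s}$ form an independent set. So $\int f\,d\mu\le e^\eta\alpha(G)/|V|$ for large $s$. Therefore
\[
\KL(\nu\|\mu)\ge\int\log f\,d\nu-\log\int f\,d\mu\ge\frac s2\big(D-\Lambda(\nu)\big)+\log\frac{|V|}{\alpha(G)}-\eta.
\]
It remains to average over $\nu=P$.
\end{IEEEproof}

For the pentagon $\alpha(G)=2$ and $\Theta=\sqrt5$ \cite{Lo}, so the true rate can be strictly below $S(D)$. The dimension in this construction is very large, which leaves the following question open.

\begin{problem}
Does Theorem \ref{coding} hold for every bounded source in $\RR^2$ with the squared Euclidean cost?
\end{problem}

\end{document}
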